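# Online Learning with Window Constraints: All Windows at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under an adversarial long-term constraint, no learner can compete with every action that is feasible over the whole horizon. A standard remedy is to compete with the actions that are feasible over each window of $K$ rounds. The optimal trade-off between regret and constraint violation for this baseline has been open. We determine it, up to logarithmic factors, for one constraint and disjoint windows, assuming only that some unknown action never has positive cost. As the allowed violation passes $\sqrt K$, $\sqrt T$ and $K+\sqrt T$, the optimal regret falls from $T$ to $\sqrt{KT}$, then to $K+\sqrt T$, and finally to $\sqrt T$. Our main algorithm needs neither Slater's condition nor the value of $K$. It has violation $\tilde O(\sqrt T)$ and regret $\tilde O(K+\sqrt T)$ for all $K$ simultaneously. With two constraints this is impossible: the optimal regret for long windows becomes $\tilde\Theta(\min\{T,K/\beta\})$, where $\beta$ is the Slater margin. Our algorithm attains this rate without knowing $\beta$.

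## 1 Introduction

Consider a learner who picks a distribution $x_t$ over $N$ actions in each of $T$ rounds. An adversary then reveals a loss $f_t\in[0,1]^N$ and a cost $g_t\in[-1,1]^N$. Positive costs draw on a resource and negative costs restore it. The learner wants small regret while keeping the running total of its costs, called its *violation*, small.

Mannor et al. [14] showed that the two quantities cannot both be sublinear if the comparator only needs a non-positive total cost. Most later work therefore asks the comparator to be feasible in every round (see, e.g., [2, 15, 18]). Regret and violation can then both be $\tilde O(\sqrt T)$, but an action is excluded as soon as it overspends once.

Liakopoulos et al. [13] interpolated between these baselines by requiring feasibility over windows of $K$ rounds. For violation $O(V)$, where $\sqrt{KT}\le V<T$, they obtain regret $O(KT^2/V^2+\sqrt T)$. Better bounds are known under extra structure. Blum and Shao [5] bound both quantities by $\tilde O(\sqrt{BT})$ when every action costs at most $B$ on every interval. Sarkar et al. [17] obtain regret $O(\sqrt T)$ and consumption $\tilde O(B+\sqrt T)$ for non-negative costs with total budget $B$. Braverman et al. [6] obtain regret $\tilde O(\sqrt{KT})$ under a hard budget and bandit feedback, for known $K$ and a bounded reward-to-cost ratio.

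To our knowledge, two questions remain open. What is the optimal trade-off between regret and violation? Can a learner keep the $\tilde O(\sqrt T)$ violation of the per-round problem and still compete with long windows, whose length it does not know?

**Contributions.** We answer both questions, assuming that some unknown action never has positive cost. With one constraint, the optimal regret at violation $V$ is as follows. Here $c$ is an absolute constant and the tildes hide powers of $\log(NT)$.

| Allowed violation | Optimal regret | Upper bound | Lower bound |
|---|---|---|---|
| $V\le c\sqrt K$ | $\Theta(T)$ | trivial | Theorem 11(d) |
| $\tilde\Omega(\sqrt K)\le V\le c\sqrt T$ | $\tilde\Theta(\sqrt{KT})$ | Theorem 6 | Theorem 11(c) |
| $\tilde\Omega(\sqrt T)\le V\le cK$ | $\tilde\Theta(K)$ | Theorem 10 | Theorem 11(b) |
| $V\ge\tilde\Omega(K+\sqrt T)$ | $\tilde\Theta(\sqrt T)$ | Theorem 10 | Theorem 11(a) |

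Our main result is that one algorithm attains the last two rows for all $K$ at once. For example, at $K=T^{3/4}$ it has violation $\tilde O(T^{1/2})$ and regret $\tilde O(T^{3/4})$. The regret bound of [13] is sublinear there only if the violation exceeds $T^{7/8}$. We also show that the third row is special to one constraint. With two or more it becomes $\tilde\Theta(\min\{T,K/\beta\})$, where $\beta$ is the rate at which some action restores all the resources.

All our upper bounds come from a template that exchanges regret for resources at a self-adjusting price (Sections 3 and 4). Section 5 supplies its base learners. The main new component there is a dual player whose multipliers are almost uncorrelated with the cost fluctuations of every action. Section 6 gives the lower bounds and Section 7 gives applications.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. An interval is a set of consecutive rounds. We assume $N,T\ge2$ and set
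$$L=\ln(4NT^3)>4,\qquad \rho=2\sqrt{TL}.$$

### 2.1 Basic set-up

There are $m$ constraints. In round $t$ the learner picks a distribution $x_t$ on $[N]$. It then observes $f_t\in[0,1]^N$ and $g_{t,1},\dots,g_{t,m}\in[-1,1]^N$, which we extend linearly to distributions.

For an interval $I$ and an action $a$, let $f_I(a)=\sum_{t\in I}f_t(a)$ and $g_{I,j}(a)=\sum_{t\in I}g_{t,j}(a)$. The learner's totals are $F_I=\sum_{t\in I}f_t(x_t)$ and $G_{I,j}=\sum_{t\in I}g_{t,j}(x_t)$. We drop $j$ when $m=1$. The performance measures are
$$\mathrm{Reg}(a)=F_{[T]}-f_{[T]}(a),\qquad \mathrm{Viol}=\max_{j\in[m]}\max_{t\in[T]}G_{[t],j}.$$
Our algorithms choose $x_t$ deterministically, so their guarantees also hold against adaptive adversaries.

### 2.2 Baselines

An action is **$K$-feasible** if $g_{J,j}(a)\le0$ for every $j$ and every *block* $J=((p-1)K,pK]\subseteq[T]$. The baseline of [13] imposes this on every interval of length $K$. We call it the *sliding* baseline. It is smaller than ours, so our upper bounds apply to it.

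Our main algorithm also tolerates irregular windows and some slack. An action is **$(K,\sigma)$-feasible** if there are checkpoints $0=t_0<\dots<t_r\le T$ with $t_p-t_{p-1}\le K$ and $T-t_r<K$ such that
$$g_{(t_p,t_{p'}],j}(a)\le\sigma\qquad\text{for all }p<p'\text{ and all }j.$$
The checkpoints may depend on the action and on the entire input. A $K$-feasible action is both $(K,0)$-feasible and $(1,2K)$-feasible.

**Assumption 1.** There are a *void action* $\varnothing$ and a number $\beta\in[0,1]$ such that $g_{t,j}(\varnothing)\le-\beta$ for all $t$ and $j$.

This is the replenishment assumption of Bernasconi et al. [3]. We allow $\beta=0$, and our algorithms know neither $\varnothing$ nor $\beta$. Without some such assumption, every action could cost $1$ in each of the first $K/2$ rounds, which forces violation $K/2$.

### 2.3 Regret minimization

We use three variants of the Prod algorithm [9]. Their guarantees hold for every loss sequence, even one that depends on the algorithm's current output. Proofs are in Appendix A. Losses $\ell_t\in\mathbb R^N$ have *range* $B$ if $|\ell_t(a)-\ell_t(a')|\le B$ for all $t,a,a'$.

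The first variant is weakly adaptive in the sense of [12], and follows [4, 11].

**Lemma 1.** For losses of range $B$, there is an algorithm whose regret against every action, on every interval of $[T]$, is at most $B\rho$.

The second favors one action, as in [10, 16].

**Lemma 2.** Fix an *anchor* action. For at most $K$ losses of range $B$, there is an algorithm whose regret on every prefix is at most $2B\sqrt K/T$ against the anchor and at most $2BL\sqrt K$ against every action.

**Lemma 3** ([9]). For losses in $[0,1/(2\eta)]$, Prod with rate $\eta$ has regret at most $(\ln N)/\eta+\eta\sum_t\ell_t(a)^2$ against every action $a$.

We also use projected gradient ascent on a real interval of length $\Delta$. Against at most $q$ linear utilities with slopes in $[-\Gamma,\Gamma]$, its regret on every prefix is at most $\Delta\Gamma\sqrt q$ [20].

## 3 Exchange template

A *base learner* is an online algorithm that can be started in any round $s$ with any price vector $\pi\in(0,\infty)^m$. We say that it has **spread** $\epsilon\in(0,\frac12]$, **fee** $\gamma\ge1$ and **overhead** $C:[N]\to[0,\infty]$ on an input if, for all $\pi$, all intervals $I=[s,t]$ and all actions $a$,
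$$F_I-f_I(a)+\sum_{j=1}^m\pi_j\big(G_{I,j}+\epsilon|G_{I,j}|-\gamma\big)\le C(a).\tag{1}$$
Thus each unit of resource $j$ that is spent lowers the regret by $(1+\epsilon)\pi_j$, while each unit that is saved raises it by only $(1-\epsilon)\pi_j$. The overhead must not depend on $\pi$.

Algorithm 1 keeps a regret credit $U$ and a reserve $W_j$ of each resource, and sets the price $\pi_j=U/W_j$. This is the rule of a constant-product market maker [1]. Spending accumulated negative regret in phases goes back to Even-Dar et al. [10].

> **Algorithm 1: Exchange template**
>
> **Input:** a base learner with spread $\epsilon$ and fee $\gamma$, and a number $u\ge1$.
>
> **Initialization:** $\kappa=\epsilon/24$, $v=48m\gamma/\epsilon^2$, and $U=W_1=\dots=W_m=0$.
>
> Repeat the following *epoch* until round $T$ has been played.
>
> 1. **Top up:** $U\leftarrow U+u$, and $W_j\leftarrow W_j+v$ for all $j$.
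> 2. **Play:** start a fresh base learner with prices $\pi_j=U/W_j$. Follow it until the rounds $I$ of this epoch satisfy $\sum_j|G_{I,j}|/W_j\ge\kappa$, or the horizon ends.
> 3. **Settle:** $U\leftarrow U+\sum_j\pi_j(G_{I,j}+\epsilon|G_{I,j}|-\gamma)$, and $W_j\leftarrow W_j-G_{I,j}$ for all $j$.

## 4 General guarantees of the template

Prices may move both up and down, and the overhead is paid again in every epoch. The task is therefore to bound the number of epochs. Because of the spread, each completed epoch multiplies $U\prod_jW_j$ by $e^{\Omega(\epsilon^2)}$, whether resources were spent or saved. No account can grow by more than a factor $3T$ in total, so there are few epochs.

**Theorem 4.** Suppose that the base learner satisfies (1) and that some action $a_0$ has $C(a_0)\le u$. Let $\bar E=200mL/\epsilon^2$. Then Algorithm 1 guarantees
$$\mathrm{Viol}\le\bar E\,v\qquad\text{and}\qquad\mathrm{Reg}(a)\le\bar E\,\big(C(a)+u\big)\quad\text{for every action }a.$$

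**Remark.** The template never uses the function $C$. Each comparator pays its own overhead, and the violation bound does not involve $C$ at all. This is what will let us treat all window lengths at once.

## 5 Choosing the base learner

Without Slater's condition the prices can be polynomially large. A block of a feasible action can then contain a stretch of Lagrangian cost about $\pi K$. This is too much both for the overhead, which cannot depend on $\pi$, and for a fee much smaller than $K$. We give two ways to avoid paying it.

### 5.1 Known window length

Let $m=1$, $B=1+3\pi$ and $H=K+2BL\sqrt K$. The block boundaries cut the run into *segments*, of which only the first and last can be incomplete blocks.

The base learner keeps a distribution $p$ and a multiplier $\lambda\in[\pi/2,3\pi/2]$, both frozen within a segment. At the start of a segment it launches, for each action $a$, a fresh copy of the algorithm of Lemma 2 anchored at $a$. All copies receive the losses $f_t+\lambda g_t$. If copy $a$ outputs $x_t^a$, the learner plays $x_t=\sum_ap(a)x_t^a$.

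After a complete block $J$ it makes two updates.

- It updates $p$ by Prod with rate $1/(6H+\sqrt{KT})$. Action $a$ is charged $c_J(a)=f_J(a)$ if $g_J(a)\le0$, and $c_J(a)=3H$ otherwise.
- It updates $\lambda$ by projected gradient ascent on $\lambda\mapsto\lambda\tilde G_J$, where $\tilde G_J$ is $G_J$ clipped to $[-2K/\pi,2K/\pi]$.

A copy whose anchor repays its debt within the block does essentially as well as the anchor. Every other copy still does nearly as well as the void action.

**Lemma 5.** Under Assumption 1, this base learner has spread $\frac12$, fee $54L^2\sqrt K$, and overhead at most $21L^2\sqrt{KT}$ on every $K$-feasible action.

The void action is $K$-feasible, so Theorem 4 applies with $u=21L^2\sqrt{KT}$.

**Theorem 6.** Let $m=1$, let $K$ be known, and let Assumption 1 hold. There is an algorithm with $\mathrm{Viol}=O(L^3\sqrt K)$ and $\mathrm{Reg}(a)=O(L^3\sqrt{KT})$ for every $K$-feasible action $a$.

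### 5.2 Unknown window length

If the windows are unknown, the multiplier cannot be frozen within them. A moving multiplier may be high whenever the comparator spends and low whenever it repays. The comparator then looks expensive even though it is feasible. The next lemma gives a dual player that prevents this for a whole family of sequences, which we call *probes*.

**Lemma 7.** In each round $t\le T$, let $y_t\in[-1,1]$ and $b_{t,1},\dots,b_{t,n}\in[-1,1]$ be revealed, where $b_{0,i}=0$. After seeing them, one can choose $\mu_t\in[-1,1]$ so that, for all $t$ and $i$,
$$\sum_{s\le t}\mu_sy_s\ge\Big|\sum_{s\le t}y_s\Big|-1,\qquad S_{t,i}:=\sum_{s\le t}\mu_s(b_{s,i}-b_{s-1,i})\le4\ln\big(n(T+1)\big).$$

The rule solves one scalar equation per round, in the manner of defensive forecasting [19]. Define
$$w_{t,i}(\mu)=\frac1n\exp\Big(\frac{S_{t,i}-\mu b_{t,i}-\mu^2/2}{4}\Big),\qquad\phi_t(\mu)=\sum_{s\le t}y_s-\frac14\sum_{i=1}^n(b_{t,i}+\mu)\,w_{t-1,i}(\mu).\tag{2}$$
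If $\phi_t(1)\ge0$, set $\mu_t=1$. Otherwise, if $\phi_t(-1)\le0$, set $\mu_t=-1$. In the remaining case let $\mu_t$ be a root of $\phi_t$ in $(-1,1)$.

**The base learner.** Set $\epsilon=1/(256L)$. Each constraint $j$ has its own dual player, which receives $y_t=g_{t,j}(x_t)$. It has one probe for each action $a$, each round $s$ of the run, and each power of two $M\in[2,4T)$. This probe equals $0$ before round $s$, and from then on
$$b_t=\mathrm{clip}_{[-1,1]}\big(b_{t-1}+g_{t,j}(a)/M\big).$$
In round $t$ the learner plays the output $x_t$ of the algorithm of Lemma 1. It observes the round, computes the values $\mu_{t,j}$, and gives that algorithm the loss
$$\ell_t=f_t+\sum_j\lambda_{t,j}\,g_{t,j},\qquad\lambda_{t,j}=\pi_j(1+\epsilon\mu_{t,j}).$$
These losses have range $1+3\|\pi\|_1$. The probes ensure that the moving multiplier charges an action little more than a constant one would.

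**Lemma 8.** Let $J$ be an interval of the run and let $D\ge1$. If $g_{J',j}(a)\le D$ for every interval $J'\subseteq J$, then
$$\sum_{t\in J}\lambda_{t,j}\,g_{t,j}(a)\le\pi_j\Big(\max\{g_{J,j}(a),-D\}+\frac D{16}\Big).$$

The error term does not depend on the length of $J$, so Lemma 8 handles long stretches with small bursts of cost. For large bursts we compare the weakly adaptive primal player with the void action on chosen intervals. Castiglioni et al. [7] and Bernasconi et al. [3] use this technique to bound Lagrange multipliers.

We combine it with an observation about a single constraint. A feasible window that contains a large burst must also contain a large repayment. Following the comparator during the repayment, and the void action in the rest of that window, earns more than the at most $K$ units of loss that it gives up.

**Lemma 9.** For any $\sigma\ge1$, the base learner has spread $1/(256L)$ and fee $21\rho+2\sigma+1$. The overhead of a $(K,\sigma)$-feasible action is at most

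1. $3K+7\rho$, if $m=1$ and Assumption 1 holds;
2. $\rho$, if $K=1$;
3. $\rho+6K/\beta$, if Assumption 1 holds with $\beta>0$.

The void action is $(1,0)$-feasible, so Theorem 4 applies with $u=\rho$. This gives our main result.

**Theorem 10.** For every $\sigma\ge1$ there is an algorithm, knowing only $N,T,m$ and $\sigma$, that under Assumption 1 guarantees
$$\mathrm{Viol}=O\big(m^2L^5(\sigma+\sqrt{TL})\big).$$
Simultaneously, for every $K$ and every $(K,\sigma)$-feasible action $a$,
$$\mathrm{Reg}(a)=O(mL^3)\cdot\begin{cases}K+\sqrt{TL}&\text{if }m=1,\\ \sqrt{TL}&\text{if }K=1,\\ K/\beta+\sqrt{TL}&\text{if }\beta>0.\end{cases}$$

Given an allowed violation $V\ge\tilde\Omega(\sqrt T)$, take $\sigma$ as large as the violation bound permits. The first case gives the third row of the table. The second case gives the fourth row, because a $K$-feasible action is $(1,\sigma)$-feasible once $\sigma\ge2K$. For that row Assumption 1 can be dropped, since the comparator itself can serve as $a_0$ in Theorem 4.

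## 6 Lower bounds

We say that an algorithm *achieves* $(R,V)$ if, on every fixed input satisfying Assumption 1, it has $\mathbb E\,G_{[t],j}\le V$ for all $t,j$, and $\mathbb E\,\mathrm{Reg}(a)\le R$ for every $K$-feasible $a$. The algorithm may be randomized and may know $K$, $\varnothing$ and $\beta$.

**Theorem 11.** There is an absolute constant $c>0$ such that the following hold whenever $2\le K\le T$ and some algorithm achieves $(R,V)$. For $m=1$ and $\beta=0$:

- (a) $R\ge c\sqrt T$.
- (b) If $V\le cK$, then $R\ge cK$.
- (c) If $V\le c\sqrt T$, then $R\ge c\sqrt{KT}$.
- (d) If $V\le c\sqrt K$, then $R\ge cT$.

For $m\ge2$ and any $\beta\in[0,1]$, with $K/0=\infty$:

- (e) If $V\le cK$, then $R\ge c\min\{T,K/\beta\}$.

Parts (a), (b) and (e) also hold for the sliding baseline.

Part (a) is classical, and (b) is a one-window form of the argument of [14]. In (c), the cost of the comparator performs a random walk and is then returned to zero at a high price. In (d), the comparator gambles away a small debt in each block. The gamble is fair, so imitating it does not reduce the learner's expected cost. In (e), repaying one resource always draws on the other.

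## 7 Applications

### 7.1 Online convex optimization

Let $\mathcal X$ be a convex subset of the unit ball of $\mathbb R^d$. Let $f_t:\mathcal X\to[0,1]$ and $g_t:\mathcal X\to[-1,1]$ be convex and $1$-Lipschitz. Take as actions a $1/T$-net of $\mathcal X$ with at most $(3T)^d$ points. Run our algorithms with the costs $(g_t-1/T)/2$, and play the mean of $x_t$.

The net point nearest to a $K$-feasible point is $K$-feasible for the new costs, and the net point nearest to a void point is void. By Jensen's inequality, guarantees $(R,V)$ on the net give $(R+1,2V+1)$ on $\mathcal X$. Our lower bounds use two actions, so they embed in $\mathcal X=[-1,1]$. Hence the table of Section 1 holds in every fixed dimension.

### 7.2 Budget pacing, seasonality and discussion

**Budget pacing.** Suppose that actions consume amounts in $[0,1]$, the total budget is $bT$ with $b\in(0,1]$, and a known action consumes nothing. Apply Theorem 10 with $\sigma=\sqrt T$ and with cost equal to consumption minus $b$. Switch to the free action once less than one unit of budget remains.

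If the switch happens after round $t$, then $bT-1<bt+\mathrm{Viol}$, so at most $\tilde O(\sqrt T/b)$ rounds are lost. The budget is never exceeded. The regret is $\tilde O(K+\sqrt T/b)$ against every action that keeps pace over blocks of any length $K$.

**Seasonal costs.** Let $m=1$, let Assumption 1 hold, and let the costs be independent across rounds. Set $\sigma=\sqrt{2T\ln(NT^2/\delta)}$. By Hoeffding's inequality and a union bound, with probability $1-\delta$ every action whose expected costs are $K$-feasible is $(K,\sigma)$-feasible. Theorem 10 then gives violation $\tilde O(\sigma)$ and regret $\tilde O(K+\sqrt T)$, without knowledge of the length of the season.

**Open questions.** Our algorithm for violation below $\sqrt T$ needs to know $K$, and our lower bounds (c) and (d) do not cover the sliding baseline. We have not optimized the logarithmic factors, and we do not locate the thresholds more precisely than up to those factors. Finally, we assume full feedback. Unlike those of [13], our bounds for convex problems depend polynomially on $d$, and the net has size exponential in $d$. It would be interesting to remove these restrictions.

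## References

[1] G. Angeris, H.-T. Kao, R. Chiang, C. Noyes, and T. Chitra. An analysis of Uniswap markets. arXiv:1911.03380, 2019.

[2] H. Balasundaram, K. K. Mahendran, and R. Vaze. Breaking the $O(\sqrt T)$ cumulative constraint violation barrier while achieving $O(\sqrt T)$ static regret in constrained online convex optimization. arXiv:2603.20671, 2026.

[3] M. Bernasconi, M. Castiglioni, A. Celli, and F. Fusco. Bandits with replenishable knapsacks: the best of both worlds. *ICLR*, 2024.

[4] A. Blum and Y. Mansour. From external to internal regret. *JMLR*, 2007.

[5] A. Blum and H. Shao. Online learning with primary and secondary losses. *NeurIPS*, 2020.

[6] M. Braverman, J. Liu, J. Mao, J. Schneider, and E. Xue. A new benchmark for online learning with budget-balancing constraints. arXiv:2503.14796, 2025.

[7] M. Castiglioni, A. Celli, and C. Kroer. Online learning under budget and ROI constraints and applications to bidding in non-truthful auctions. arXiv:2302.01203, 2023.

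[8] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[9] N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.

[10] E. Even-Dar, M. Kearns, Y. Mansour, and J. Wortman. Regret to the best vs. regret to the average. *Machine Learning*, 2008.

[11] P. Gaillard, G. Stoltz, and T. van Erven. A second-order bound with excess losses. *COLT*, 2014.

[12] E. Hazan and C. Seshadhri. Adaptive algorithms for online decision problems. *ECCC*, 2007.

[13] N. Liakopoulos, A. Destounis, G. Paschos, T. Spyropoulos, and P. Mertikopoulos. Cautious regret minimization: online optimization with long-term budget constraints. *ICML*, 2019.

[14] S. Mannor, J. N. Tsitsiklis, and J. Y. Yu. Online learning with sample path constraints. *JMLR*, 2009.

[15] M. J. Neely and H. Yu. Online convex optimization with time-varying constraints. arXiv:1702.04783, 2017.

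[16] A. Sani, G. Neu, and A. Lazaric. Exploiting easy data in online optimization. *NeurIPS*, 2014.

[17] D. Sarkar, S. Mukhopadhyay, and A. Sinha. Online learning for approximately-convex functions with long-term adversarial constraints. arXiv:2508.16992, 2025.

[18] A. Sinha and R. Vaze. Optimal algorithms for online convex optimization with adversarial constraints. *NeurIPS*, 2024.

[19] V. Vovk, A. Takemura, and G. Shafer. Defensive forecasting. *AISTATS*, 2005.

[20] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A Proofs Omitted from Section 2

Here and in Appendix B we use the inequalities $z-z^2\le\ln(1+z)\le z$, valid for $|z|\le\frac12$.

**Proof of Lemma 1.** If $L>T/4$, then $\rho>T$ and the claim is trivial. Otherwise let $\eta=\sqrt{L/T}/B$, so that $\eta B\le\frac12$.

Give each pair $(a,s)\in[N]\times[T]$ the initial weight $1/(NT)$. In round $t$, play $a$ with probability proportional to the total weight of the pairs $(a,s)$ with $s\le t$. Then multiply the weight of each such pair by $1+\eta r_t(a)$, where $r_t(a)=\ell_t(x_t)-\ell_t(a)$.

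The total weight remains $1$. Considering the pair $(a,s)$ after round $t$ gives
$$-\ln(NT)+\eta\sum_{t'=s}^tr_{t'}(a)-\eta^2B^2T\le0.$$
Hence the regret on $[s,t]$ is at most $2L/\eta=B\rho$. ∎

**Proof of Lemma 2.** Let $a_0$ be the anchor and let $\eta=1/(2B\sqrt K)$. Give each action the initial weight $1/(NT)$, and give the anchor an additional fixed weight $1$. Play proportionally to the weights. After round $t$, multiply the variable weight of $a$ by $1+\eta(\ell_t(a_0)-\ell_t(a))$.

The total weight $\Omega$ is then multiplied by $1+\eta(\ell_t(a_0)-\ell_t(x_t))$. So after any prefix,
$$\ln\Omega\le\frac1T+\eta\sum_t\big(\ell_t(a_0)-\ell_t(x_t)\big).$$
Since $\Omega\ge1$, the regret against $a_0$ is at most $1/(\eta T)$. For any action $a$ we also have
$$\ln\Omega\ge-\ln(NT)+\eta\sum_t\big(\ell_t(a_0)-\ell_t(a)\big)-\tfrac14.$$
Hence the regret against $a$ is at most $(\ln(NT)+\frac14+\frac1T)/\eta\le L/\eta$. ∎

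**Proof of Lemma 3.** Prod starts with weights $1/N$, plays proportionally to them, and multiplies the weight of $a$ by $1-\eta\ell_t(a)$. The logarithm of the total weight is at most $-\eta\sum_t\ell_t(x_t)$. It is also at least $-\ln N-\eta\sum_t\ell_t(a)-\eta^2\sum_t\ell_t(a)^2$. Comparing the two bounds proves the claim. ∎

## B Proofs Omitted from Section 4

**Proof of Theorem 4.** Let the epochs be $I_1,\dots,I_E$, where $E\le T$. Write $U_e,W_{e,j}$ for the accounts after the top-up of epoch $e$, and $U'_e,W'_{e,j}$ for the accounts after its settlement. The parameters satisfy
$$m/v\le m\gamma/v=\epsilon\kappa/2\le\kappa.$$

**Part 1: the accounts stay positive.** We show by induction that $U_e\ge u$ and $W_{e,j}\ge v$. This holds for $e=1$.

Let $I$ be a prefix of epoch $e$, and put $z_j=G_{I,j}/W_{e,j}$ and $Z=\sum_j|z_j|$. One round changes $Z$ by at most $m/v$, so the stopping rule gives $Z\le2\kappa\le1/24$. In particular $G_{I,j}<W_{e,j}$. For $I=I_e$ we get
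$$\frac{W'_{e,j}}{W_{e,j}}=1-z_j>0,\qquad\frac{U'_e}{U_e}\ge1+\sum_jz_j+\epsilon Z-\frac{\epsilon\kappa}2>0.\tag{3}$$
The next top-up completes the induction.

**Part 2: there are few epochs.** Let $\Pi_e=U_e\prod_jW_{e,j}$. An epoch $e<E$ ends with $\kappa\le Z\le2\kappa$. By (3), $U'_e/U_e\ge1+\zeta$, where $\zeta=\sum_jz_j+\epsilon Z/2$ and $|\zeta|\le5Z/4$. Top-ups only increase the accounts, so
$$\ln\frac{\Pi_{e+1}}{\Pi_e}\ge\zeta-\zeta^2-\sum_j(z_j+z_j^2)\ge\frac{\epsilon Z}2-3Z^2\ge\frac{\epsilon Z}4\ge\frac{\epsilon^2}{96}.$$

Applying (1) to $a_0$ gives $U'_e-U_e\le u+|I_e|$. Hence $U_E\le2Eu+T\le3Tu$. Also $W_{E,j}\le Ev+T\le2Tv$. Since $\Pi_1=uv^m$, we have $\Pi_E/\Pi_1\le(3T)^{m+1}$. Therefore
$$E\le1+\frac{96(m+1)\ln(3T)}{\epsilon^2}\le\bar E.$$

**Concluding.** If round $t$ ends the prefix $I$ of epoch $e$, then Part 1 gives
$$G_{[t],j}=ev-W_{e,j}+G_{I,j}<ev\le\bar Ev.$$
Summing (1) over the epochs gives
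$$\mathrm{Reg}(a)\le E\,C(a)-\sum_e(U'_e-U_e)=E\,C(a)+Eu-U'_E\le\bar E\,\big(C(a)+u\big).\qquad∎$$

## C Proofs Omitted from Section 5

**Proof of Lemma 5.** Fix a prefix $I$ of the run and cut it into segments. For a segment $J$, let $p_J$ and $\lambda_J$ be the values in use. Put $\delta=2B\sqrt K/T$.

**Part 1: bounds at the multiplier in use.** The losses $f_t+\lambda_Jg_t$ have range $B$, and their total for the void action on $J$ is at most $K$. By Lemma 2, every copy has total loss at most $H$ on $J$. Averaging over the copies gives
$$F_J+\lambda_JG_J\le H.\tag{4}$$
If $g_J(a)\le0$, the copy anchored at $a$ has total loss at most $f_J(a)+\delta$. Let $\theta$ be the mass that $p_J$ puts on the actions with $g_J(a)>0$. Then
$$F_J+\lambda_JG_J\le A_J:=\sum_{a:\,g_J(a)\le0}p_J(a)f_J(a)+\theta H+\delta.\tag{5}$$

**Part 2: bounds at any multiplier.** Fix $\lambda\in[\pi/2,3\pi/2]$, so that $\lambda\le3\lambda_J$. Every segment satisfies $F_J+\lambda G_J\le3H$. This follows from $F_J\le K$ if $G_J\le0$, and from (4) otherwise.

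For a complete block we claim that
$$F_J+\lambda G_J\le\langle p_J,c_J\rangle+3\delta+(\lambda-\lambda_J)\tilde G_J.\tag{6}$$
Note that $\langle p_J,c_J\rangle+3\delta=A_J+2(\theta H+\delta)$. There are three cases.

- If $G_J=\tilde G_J$, then (6) follows from (5).
- If $G_J<\tilde G_J=-2K/\pi$, then $F_J+\lambda_J\tilde G_J\le0$. So $F_J+\lambda G_J\le F_J+\lambda\tilde G_J\le(\lambda-\lambda_J)\tilde G_J$.
- If $G_J>\tilde G_J=2K/\pi$, then $\lambda_J\tilde G_J\ge K$, and (5) gives $\lambda_J(G_J-\tilde G_J)\le A_J-K\le\theta H+\delta$. Hence $(\lambda-\lambda_J)(G_J-\tilde G_J)\le2(\theta H+\delta)$. Adding this to (5) yields (6).

**Concluding.** Let $a$ be $K$-feasible. There are at most $T/K$ complete blocks, and on each of them $c_J(a)=f_J(a)\le K$. Lemma 3 gives
$$\sum_J\langle p_J,c_J\rangle\le f_I(a)+L(6H+\sqrt{KT})+\sqrt{KT}.$$
The guarantee of gradient ascent gives $\sum_J(\lambda-\lambda_J)\tilde G_J\le2\sqrt{KT}$. The terms $3\delta$ add up to at most $6B\le3H$, and the incomplete segments contribute at most $6H$. Using $L>4$, we obtain
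$$F_I+\lambda G_I-f_I(a)\le9LH+2L\sqrt{KT}\le21L^2\sqrt{KT}+54\pi L^2\sqrt K.$$
The maximum of $\lambda G_I$ over $\lambda$ is $\pi(G_I+\frac12|G_I|)$, which gives (1). ∎

**Proof of Lemma 7.** The function $\phi_t$ in (2) is continuous and does not depend on $\mu_t$, so the rule is well defined. For $\mu\in[-1,1]$ let
$$\Psi_t(\mu)=\sum_{s\le t}(\mu-\mu_s)y_s+\sum_iw_{t,i}(\mu).$$
This function is concave, because
$$w''_{t,i}(\mu)=\Big(\frac{(b_{t,i}+\mu)^2}{16}-\frac14\Big)w_{t,i}(\mu)\le0.$$

The identity $S_{t,i}-\mu_tb_{t,i}=S_{t-1,i}-\mu_tb_{t-1,i}$ gives $w_{t,i}(\mu_t)=w_{t-1,i}(\mu_t)$. Consequently
$$\Psi_t(\mu_t)=\Psi_{t-1}(\mu_t)\qquad\text{and}\qquad\Psi_t'(\mu_t)=\phi_t(\mu_t).$$
By the second identity, concavity and the choice of $\mu_t$, the point $\mu_t$ maximizes $\Psi_t$ on $[-1,1]$. The first identity then gives
$$\max\Psi_t\le\max\Psi_{t-1}\le\dots\le\max\Psi_0=1.$$
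Evaluating at $\mu=\pm1$ proves the first claim. Evaluating at $\mu=0$ gives $\frac1ne^{S_{t,i}/4}\le1+\sum_{s\le t}\mu_sy_s\le1+T$, which proves the second. ∎

**Proof of Lemma 8.** We drop the index $j$ and write $J=[s,e]$. We may assume $D\le T$, since the claim for $D=T$ implies it for larger $D$. There are $n\le2NT^2$ probes, so Lemma 7 gives $S_{t,i}\le4L$ for all of them.

Consider the probe with action $a$, starting round $s$ and scale $M\in[2D,4D)$. If it were clipped only from below, then for $t\in J$ it would satisfy
$$Mb_t=\max\Big\{g_{[s,t]}(a),\ \max_{s\le r\le t}\big(g_{(r,t]}(a)-M\big)\Big\}\le\max\{g_{[s,t]}(a),-D\}\le D.$$
Since $D<M$, the upper clipping is never active on $J$. So the display holds for the actual probe, and $g_t(a)\le M(b_t-b_{t-1})$ for $t\in J$.

The multipliers are positive and the probe vanishes before round $s$. Therefore
$$\sum_{t\in J}\lambda_tg_t(a)\le\pi M(b_e+\epsilon S_e)\le\pi\big(\max\{g_J(a),-D\}+16\epsilon LD\big).$$
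Finally, $16\epsilon L=1/16$. ∎

**Proof of Lemma 9.** Fix a prefix $I$ of the run and a $(K,\sigma)$-feasible action $a$. Let $P=(1+3\|\pi\|_1)\rho$ be the interval regret bound of Lemma 1. Define the *excess* of an interval $J\subseteq I$ as
$$X(J)=\sum_{t\in J}\ell_t(x_t)-f_J(a).$$
The first claim of Lemma 7 gives
$$X(I)\ge F_I-f_I(a)+\sum_j\pi_j\big(G_{I,j}+\epsilon|G_{I,j}|-1\big).$$
So, for the stated values of $C(a)$, it suffices to prove
$$X(I)\le C(a)+\|\pi\|_1(21\rho+2\sigma).\tag{7}$$

**Part 1: claim 1.** Applying Lemma 1 on $J$, once against $\varnothing$ and once against $a$, gives
$$X(J)\le|J|+P\qquad\text{and}\qquad X(J)\le P+\sum_{t\in J}\lambda_tg_t(a).\tag{8}$$
Define $D$ by $\pi D=2(K+4P+\pi\sigma)$. Then $D\ge\sigma\ge1$.

Call the intervals between consecutive checkpoints of $a$ *cells*. A cell is *rough* if $a$ has cost more than $3D$ on one of its subintervals, and *calm* otherwise. We partition $I$ into three kinds of pieces.

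*The ends.* The rounds of $I$ outside the cells contained in $I$ can be split into at most two intervals, each of length at most $K$. By the first bound in (8), their total excess is at most $2(K+P)$.

*Maximal runs of calm cells.* On such a run $a$ has total cost at most $\sigma$. On any subinterval of the run its cost is at most $3D+\sigma+3D\le7D$. By Lemma 8 and the second bound in (8), the excess of the run is at most
$$P+\pi\sigma+\tfrac7{16}\pi D.$$

*Rough cells.* On the whole cell $a$ has cost at most $\sigma\le D$, and on some subinterval it has cost more than $3D$. The parts to the left and right of that subinterval have total cost below $-2D$, so one of them has cost below $-D$.

Let $J$ be an inclusion-minimal subinterval of the cell with $g_J(a)\le-D$. No subinterval of $J$ has cost above $D$. Otherwise the same reasoning would give a proper subinterval of $J$ with cost below $-D$.

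Hence Lemma 8 and (8) give $X(J)\le P-\frac{15}{16}\pi D$. On the at most two remaining parts of the cell we use the first bound in (8). The excess of the cell is therefore at most
$$K+3P-\tfrac{15}{16}\pi D.$$

If $I$ contains $k$ rough cells, it contains at most $k+1$ maximal runs of calm cells. Adding up the pieces,
$$X(I)\le2K+3P+\pi\sigma+\tfrac7{16}\pi D+k\big(K+4P+\pi\sigma-\tfrac12\pi D\big).$$
The last bracket is zero by the choice of $D$. Thus
$$X(I)\le3K+7P+2\pi\sigma=3K+7\rho+\pi(21\rho+2\sigma),$$
which is (7).

**Part 2: claims 2 and 3.** Any interval consists of consecutive whole cells and at most $2(K-1)$ other rounds. So Lemma 8 applies to $I$, for each constraint, with $D=\sigma+2(K-1)$. Together with Lemma 1 it gives
$$X(I)\le P+\tfrac{17}{16}\|\pi\|_1D\le\rho+\|\pi\|_1(3\rho+2\sigma)+3(K-1)\|\pi\|_1.$$
This proves (7) for claim 2. It also proves (7) for claim 3 when $\|\pi\|_1\le2/\beta$.

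If $\|\pi\|_1>2/\beta$, then in every round
$$\ell_t(\varnothing)\le1-\beta\|\pi\|_1/2<0\le f_t(a).$$
Lemma 1 against $\varnothing$ then gives $X(I)\le P$, and (7) holds again. ∎

## D Proofs Omitted from Section 6

**Proof of Theorem 11.** On a fixed input, replacing $x_t$ by its expectation preserves expected regret and expected costs. We may therefore assume that the algorithm is deterministic. Its guarantees then hold on every realization of a random input.

Each construction uses two actions, $\varnothing$ and $a$. Further actions or constraints are added as duplicates. Let $h=\lfloor K/2\rfloor$, and let $q=\lfloor T/K\rfloor$ be the number of blocks. Then $h\ge K/3$ and $qh\ge T/6$. The *first stage* of a block consists of its first $h$ rounds, and the *second stage* of the next $h$. Losses and costs that we do not specify are zero.

**Part (a).** When all costs are zero, this is the standard lower bound for two experts [8, Section 3.7].

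**Part (b).** In the first $h$ rounds let $f_t(\varnothing)=1$ and $g_t(a)=1$. The violation bound forces the learner to put total mass at most $V$ on $a$ in these rounds. In the next $h$ rounds let $g_t(a)=-1$. Then $a$ has non-positive cost on every interval of length $K$, and $R\ge h-V$.

**Part (c).** For $K<4$ the claim follows from (a). Otherwise let $k=\lfloor\sqrt{h/2}\rfloor\ge1$ and $\lambda=h/(2k)$. In this part, unspecified losses equal $\frac12$.

In the first stage of block $p$, the costs of $a$ are the increments of a fresh simple random walk, started at $0$ and stopped at $\pm k$. Let $s_p$ be its final position. In the second stage set
$$g_t(a)=-\frac{s_p}h,\qquad f_t(a)=\frac12+\frac{s_p}{2k}.$$
Both actions are $K$-feasible.

In every round, $f_t(x_t)-\frac12+\lambda g_t(x_t)$ has conditional mean zero. Hence $\mathbb E\,F_{[T]}\ge T/2-\lambda V$. With $Y=\sum_ps_p$, the better action has total loss $T/2+\lambda\min\{0,Y\}$. Since $Y$ is symmetric,
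$$R\ge\lambda\big(\tfrac12\mathbb E|Y|-V\big).$$

The walk reaches $\pm k$ in expected time $k^2\le h/2$, so $\Pr(|s_p|=k)\ge\frac12$ by Markov's inequality. Thus $\mathbb EY^2\ge qk^2/2$, while $\mathbb EY^4\le3q^2k^4$. Hölder's inequality gives
$$\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{(\mathbb EY^4)^{1/2}}\ge\frac{k\sqrt q}5.$$
The claim follows because $k\sqrt q=\Theta(\sqrt T)$ and $\lambda=\Theta(\sqrt K)$.

**Part (d).** Let $k=\lfloor\sqrt h\rfloor$ and $\delta=k/(4q)$. In the first stage of each block let $f_t(\varnothing)=1$ and $g_t(a)=\delta/h$, so that $a$ builds up a debt of $\delta$.

In the second stage, the costs of $a$ are the increments of the following martingale, started at $\delta$. Its first step rounds $\delta$ without bias to a neighboring integer $z\in[0,k]$. Its other $h-1$ steps follow a simple random walk absorbed at $0$ and $k$.

From $z$, the walk is absorbed at $k$ with probability $z/k$, and its expected absorption time is at most $zk$. So it ends the block above $0$ with probability at most $z/k+zk/h\le2z/k$. Since $\mathbb Ez=\delta$, a union bound over the blocks shows that $a$ is $K$-feasible with probability at least $1-2q\delta/k=\frac12$.

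Let $Y$ be the total mass that the learner puts on $a$ during first stages. Second-stage costs have conditional mean zero, so $(\delta/h)\,\mathbb EY\le V$. Whenever $a$ is $K$-feasible we have $Y\ge qh-R$. If $R\ge qh$ we are done. Otherwise,
$$\frac{qh-R}2\le\mathbb EY\le\frac{4qhV}k.$$
For $V\le k/16$ this gives $R\ge qh/2\ge T/12$.

**Part (e).** In every round the void action has loss $1$ and costs $(-\beta,-\beta)$. Action $a$ has loss $0$. Its costs are $(1,-1)$ in first stages and $(-1,1)$ in second stages, and this pattern continues periodically up to round $T$. So $a$ has zero cost on every interval of length $K$. The total mass that the learner puts on $\varnothing$ equals $\mathrm{Reg}(a)$, which is at most $R$.

Let $d_t=\sum_{s\le t}x_s(a)g_{s,1}(a)$. The two constraints together give $|d_t|\le V+\beta R$ for all $t$. Within a stage $d_t$ is monotone, so the learner puts mass at most $2(V+\beta R)$ on $a$ in each stage.

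Suppose that $V\le h/8$. If $\beta R>h/8$, then $R>K/(24\beta)$. Otherwise the learner puts mass at least $h/2$ on $\varnothing$ in each of the $2q$ stages, and $R\ge qh\ge T/6$. ∎
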